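# Learning World Models with Unequal KL Weights: Exact Identification and Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored world models keep distractors away from the policy by charging more for information stored in reward-relevant latent variables than for information stored elsewhere. Their identifiability theory does not involve these charges, so it does not say what training selects. We study the global minimizers of the IFactor objective in finite environments. When the gap between the KL weights is positive and small, every minimizer recovers the coarsest bisimulation exactly, and its reward-relevant encoder ignores everything else. The admissible gap depends on neither the horizon nor the distractors. We need no faithfulness assumption, invertible decoder or known latent size. When the relative gap exceeds a contraction coefficient of the environment, an encoder that reads only the rewards is optimal. If all transitions are possible, every minimizer is then of this kind. The threshold is sharp. Finally, we solve a family of environments with the mutual-information regularizers included, and show that they can at best halve the threshold there.

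## 1 Introduction

A driver watches a neighbor's turn signal and ignores the billboards, even though the signal is sometimes misleading. An agent that plans in a learned world model [2] needs the same ability to keep imperfect cues while discarding distractors.

Task Informed Abstractions [3], Denoised MDP [4] and IFactor [1] divide the latent state into blocks and show only some of them to the policy. IFactor also lets reward-irrelevant blocks depend on the whole previous state, and it excludes instantaneous effects between blocks. Its authors, Liu et al., state a block-wise identifiability theorem for invertible models. For control, they put larger KL weights on the reward-relevant blocks and advise widening the gap in noisier environments.

The theorem does not mention these weights, which leaves two questions. 1) Can the weighted objective itself identify the reward-relevant state? 2) What is lost as the gap widens? Earlier results show that exact latent prediction yields *some* bisimulation [6–8], but this bisimulation may retain every distractor. A bottleneck penalty encourages compression, but typically blurs the relevant variables at every positive weight.

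In this paper, we show that IFactor avoids this blurring. For an explicit interval of weights, its minimizers identify the coarsest bisimulation exactly (Theorem 1). The reason is a Fano-type inequality with a linear error term, which applies because the blocks have no instantaneous effects. For large gaps, the optimal encoder discards useful cues and keeps only the rewards (Theorem 2). With weights used in [1], this happens even to a cue that predicts the rewarded action 93% of the time. Theorem 3 determines how far the regularizers can help in a family of cue environments.

## 2 Latent State Variables and the Weighted Objective

An environment has finite observation and action sets, a transition kernel $P(o_t\mid o_{t-1},a_{t-1})$, rewards $r_t=r(o_t)$ and a horizon $T\ge2$. We treat $o_0,a_0$ as constants and write the initial law as $P(\cdot\mid o_0,a_0)$. The behavior policy may depend on all observations and actions so far, and gives each action probability at least $\pi_0>0$. Logarithms are natural.

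Our running example is the **noisy-cue environment**, in which $o_t=(r_t,c_t)$. The cues $c_t$ and the first reward are independent fair bits. Actions are binary, and $r_{t+1}$ equals $\mathbf 1\{a_t=c_t\}$, flipped with probability $\alpha\in(0,\frac12)$. Like the turn signal, the cue is uncontrollable but reward-relevant.

IFactor has four learned blocks, indexed by controllability and reward relevance. Write $z_t=(s^{ar}_t,s^{\bar ar}_t)$ for the policy's input and $n_t=(s^{a\bar r}_t,s^{\bar a\bar r}_t)$ for the rest. A *model* consists of

$$
\begin{array}{ll}
\text{Encoders:}& q(z_t\mid o_t,z_{t-1},a_{t-1})\;q(n_t\mid o_t,z_{t-1},n_{t-1},a_{t-1}),\\
\text{Priors:}& p(z_t\mid z_{t-1},a_{t-1})\;p(n_t\mid z_{t-1},n_{t-1},a_{t-1}),\\
\text{Decoders:}& p(o_t\mid z_t,n_t),\qquad p(r_t\mid z_t).
\end{array}
$$

IFactor splits each encoder and prior further, into a factor that sees the action and one that does not. This does not restrict the class, since the uncontrollable blocks may be constant.

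We allow arbitrary finite latent alphabets, arbitrary kernels, and any initial pair $(z_0,n_0)$ independent of the data. Kernels may depend on time, because $z_t$ can carry a counter at no cost.

Every experiment in [1] uses one weight $\beta$ for the blocks of $z_t$ and one weight $\bar\beta$ for those of $n_t$. Let $\omega_t$ and $\rho_t$ be the expected negative log-likelihoods of the observation and reward decoders. Let $K_t$ and $\bar K_t$ be the expected divergences $\mathrm{KL}(q\|p)$ for $z_t$ and $n_t$. For these and similar quantities, dropping the time index denotes the sum over $t$. The loss is

$$
\mathcal L=\omega+\rho+\beta K+\bar\beta\bar K. \tag{1}
$$

We call $\delta=\beta-\bar\beta\ge0$ the *weight gap*. The two mutual-information regularizers are switched off in all but one of the DeepMind Control settings of [1]. We restore them in Section 5.

Let $F_t$ collect all observations, latents and actions up to time $t-1$. Define $H_o=\sum_tH(o_t\mid F_t)$, which does not depend on the model, and

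$$
\begin{aligned}
J_t&=I(z_t;o_t\mid F_t), & D_t&=\mathbb E\,\mathrm{KL}\big(\Pr(z_t\in\cdot\mid F_t)\,\big\|\,p(\cdot\mid z_{t-1},a_{t-1})\big),\\
M_t&=I(z_t;n_t\mid F_t), & U_t&=H(o_t\mid z_t,n_t,F_t).
\end{aligned}
$$

Thus $J$ measures the new information read by $z$, and $D$ measures its failure to predict its own future. The terms $M$ and $U$ measure information that the blocks duplicate or omit.

**Proposition 1.** *If $0\le\bar\beta\le1$, every model satisfies*

$$
\omega_t+\bar\beta\bar K_t\ \ge\ \bar\beta H(o_t\mid z_t,F_t)+\bar\beta M_t+(1-\bar\beta)U_t, \tag{2}
$$

$$
\mathcal L\ \ge\ \bar\beta H_o+\delta J+\beta D+\rho+\bar\beta M+(1-\bar\beta)U. \tag{3}
$$

The next proposition supplies the models that attain our lower bounds.

**Proposition 2.** *For each $t$, let $f_t$ be a function of $o_t$ that determines $r_t$. Some model has $z_t=(f_{1:t},a_{1:t-1})$ and loss*

$$
\mathcal L(f)=\beta\sum_tH(f_t\mid f_{1:t-1},a_{1:t-1})+\bar\beta\sum_tH(o_t\mid f_t,F_t). \tag{4}
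$$

For $\beta=\bar\beta\le1$, the choice $f_t=o_t$ is therefore optimal. Equal weights permit the policy's input to contain every distractor. All proofs are in Appendix A.

## 3 Identifiability Theory

Our target is the coarsest state abstraction that predicts the reward and its own transitions.

**Definition 1 (Bisimulation classes [5]).** Let $b^0(o)=r(o)$. Let $b^{j+1}(o)$ consist of $r(o)$ and, for each action $a$, the law $\mu^j_{o,a}$ of $b^j(o')$ under $o'\sim P(\cdot\mid o,a)$. The induced partitions become finer and stabilize at some depth $k$. The final partition is the coarsest bisimulation. Put $b_t=b^{\min(k,T-t)}(o_t)$.

Except during the last $k$ steps, $b_t$ is the usual bisimulation class. Suppose the environment has a true IFactor factorization with an invertible observation map, and no two values of its reward-relevant state are bisimilar. Then this class is exactly the true reward-relevant state.

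**Notations.** Let $\Delta$ be the minimum of $\max_a\mathrm{TV}(\mu^j_{o,a},\mu^j_{o',a})$ over $j<k$ and pairs with $r(o)=r(o')$ and $b^{j+1}(o)\ne b^{j+1}(o')$. Set $\Delta=1$ if $k=0$. Let $p_0$ be the least positive initial or transition probability of the bisimulation quotient. Define

$$
G=\Big(\frac4{\pi_0\Delta}\Big)^{k+1},\qquad \Lambda=2+\log\frac1{p_0},\qquad m=\min(\bar\beta,1-\bar\beta),\qquad H_b=\sum_tH(b_t\mid F_t).
$$

**Theorem 1.** *Consider any environment and behavior policy as in Section 2, and weights satisfying*

- *A1.* $\;0<\bar\beta<1$,
- *A2.* $\;0<\delta\le m/(2\Lambda G)$.

*Then the minimum loss is $\mathcal L^*=\bar\beta H_o+\delta H_b$, and every minimizer has the following properties.*

1. *There are maps $g_t$ with $b_t=g_t(z_t)$ almost surely.*
2. *Almost surely, $q(z_t\mid o_t,z_{t-1},a_{t-1})$ is the prior conditioned on $g_t(z_t)=b_t$. In particular, it reads $o_t$ only through $b_t$.*
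3. *A policy on $z$-histories that is optimal in the learned model is optimal in the environment among all policies.*

*Moreover, any model with $\mathcal L\le\mathcal L^*+\varepsilon$ has maps $g_t$ such that*

$$
\sum_t\Pr\big(g_t(z_t)\ne b_t\big)\le\frac{2G\varepsilon}m,\qquad K\le H_b+\frac\varepsilon\delta. \tag{5}
$$

Both assumptions concern hyperparameters. The constants $G$ and $\Lambda$ depend only on the quotient and on $\pi_0$. Distractors may be arbitrarily large, respond to actions, depend on the relevant state, or influence the behavior policy. None of this calls for a wider gap at the global optimum. The block $z_t$ may still store past classes, past actions and private randomness, since these cost nothing.

Exactness requires an argument because decoding errors of probability $s$ can normally save information of order $s\log(1/s)$. For small $s$, this outweighs a prediction cost of order $s$. Lemma 1 in the appendix shows that the extra saving must be paid for through $M+U$. The next proposition removes this charge in two ways, and exactness fails in both.

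**Proposition 3.** *In the noisy-cue environment, let $\delta>0$ and $0\le\bar\beta\le1$. Suppose that $\bar\beta=1$, or that the prior of $n_t$ may also depend on $z_t$. Then no model in which $z_t$ determines $b_t$ for all $t$ is a minimizer.*

Theorem 1 identifies the policy's input, but not its division by controllability. That limitation belongs to the objective.

**Proposition 4.** *Under A1 and A2, some minimizer has constant uncontrollable blocks. If $a_{t-1}$ is a function of $o_t$, there is also a minimizer with $s^{ar}_t=a_{t-1}$, in which $s^{\bar ar}_t$ incurs the entire cost $K$.*

## 4 World Models with a Large Weight Gap

Moving a cue from $n_t$ to $z_t$ costs $\delta$ per nat. It saves $\beta$ per nat of information that it gives about future rewards. The relevant quantity is therefore the fraction of a cue that the rewards eventually reveal.

Call a policy *reward-driven* if it depends only on the rewards and actions so far. Uniform exploration is an example.

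**Definition 2 (Reward contraction coefficient).** Put $Y_t=(a_{t:T},r_{t+1:T})$. Let $\eta\in[0,1]$ be the least constant such that

$$I(V;Y_t)\le\eta\,I(V;o_t)$$

holds conditionally on each possible value of $(o_{1:t-1},a_{1:t-1},r_t)$, for every $t$ and every randomized function $V$ of $o_t$.

**Theorem 2.** *Let the behavior policy be reward-driven, and let $0\le\bar\beta<\beta\le1$. Write $\mathcal L(r)$ for the loss (4) with $f_t=r_t$. Every model satisfies*

$$
\mathcal L\ \ge\ \mathcal L(r)+(\delta-\beta\eta)\sum_tI(z_t;o_t\mid r_t,F_t). \tag{6}
$$

*Hence storing only rewards and actions is optimal whenever $\delta/\beta\ge\eta$.*

*If all initial and transition probabilities are positive, then*

$$\eta\le1-\min_a\sum_{o'}\min_oP(o'\mid o,a)<1.$$

*In that case, for $\delta/\beta>\eta$, the $z$-encoder of every minimizer almost surely reads $o_t$ only through $r_t$.*

A policy built on such an encoder is itself reward-driven, after averaging out its private randomness. So is any mixture of such policies. Suppose that $\delta/\beta$ exceeds the displayed bound on $\eta$. An agent that starts with random data, and alternates exact model fitting with exploratory data collection, then remains reward-driven forever.

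## 5 Exactly Solved Environments

### 5.1 Noisy cues

A binary symmetric channel with crossover probability $\alpha$ satisfies $I(V;\text{output})\le(1-2\alpha)^2I(V;\text{input})$ for every randomized function $V$ of its input [13, 14]. Thus the noisy-cue environment has $\eta\le(1-2\alpha)^2$ under every reward-driven policy.

For its video-background tasks, [1] uses $\beta=1$ and $\bar\beta=\frac14$. Take these weights and $\alpha=0.07$, so that $\eta\le0.7396<\frac34$. By Theorem 2, every minimizer hides the cue from the policy. Each action then earns expected reward $0.5$, whereas following the cue earns $0.93$. By Theorem 1, moving $\beta$ close enough to $\frac14$ from above restores optimal control.

### 5.2 Erased cues with mutual-information regularizers

Write $s^a_t$ and $s^{\bar a}_t$ for the controllable and uncontrollable blocks. The full IFactor loss is $\mathcal L-\lambda_1\mathcal I_R-\lambda_2\mathcal I_A$, where

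$$
\begin{aligned}
\mathcal I_R&=\sum_t\big[I(z_t;R_t\mid z_{t-1},a_{t-1},a_t)-I(n_t;R_t\mid z_{t-1},a_{t-1},a_t)\big],\\
\mathcal I_A&=\sum_t\big[I(s^a_t;a_{t-1}\mid z_{t-1},n_{t-1})-I(s^{\bar a}_t;a_{t-1}\mid z_{t-1},n_{t-1})\big],
\end{aligned}
$$

and $R_t=\sum_{j=t}^T\gamma^{j-t}r_j$. We use the exact values of these terms. The neural estimators and stop-gradients of [1] are outside our analysis.

The **erased-cue environment** has independent fair cues and a parameter $\eta\in(0,1)$. Independently at each step, $r_{t+1}=\mathbf 1\{a_t=c_t\}$ with probability $\eta$, and $r_{t+1}=\frac12$ otherwise. The first reward is independent and has the same marginal law as the later ones. This environment has contraction coefficient exactly $\eta$.

**Theorem 3.** *In the erased-cue environment, use independent uniform actions, $\gamma=0.99$, $0\le\bar\beta<\beta\le1$ and $\lambda_1,\lambda_2\ge0$. The full loss attains its minimum. For every minimizer and every $t<T$:*

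1. *if $\lambda_1<\beta$ and $\eta>\delta/(\beta+\lambda_1)$, then $z_t$ determines $c_t$;*
2. *if $\lambda_1>\beta$ or $\eta<\delta/(\beta+\lambda_1)$, then $z_t$ is independent of $c_t$ under the data distribution.*

*In particular, if $\eta<\delta/(2\beta)$, then $z_t$ is independent of the cue for every choice of $\lambda_1,\lambda_2$.*

The case $\lambda_1=\lambda_2=0$ shows that the threshold in Theorem 2 is sharp for every $\eta\in(0,1)$. Raising $\lambda_1$ toward $\beta$ lowers the threshold by up to a factor of two.

Beyond that point, encrypting the cue is cheaper than storing it openly. The model hides it with a key from $z_{t-1}$ and passes the key to $n_t$. The regularizer and the observation decoder both see the key, but $z_t$ alone does not contain it.

## 6 Related Work

**Guarantees for learned state abstractions.** Exact reward and latent-transition prediction gives control-sufficient representations [6, 7]. Huang et al. [8] show that global optima of a variational objective yield temporally abstract bisimulations. Lamb et al. [9] identify a control-endogenous state by selecting the coarsest solution of an inverse-prediction problem. Theorem 1 obtains both sufficiency and minimality from a single loss with fixed weights, over all stochastic recurrent encoders.

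Denoised MDP [4] already weights its KL terms unequally to compress the policy's input. With $\bar\beta=0$, loss (1) reduces to a reward-reconstruction bottleneck of the kind used in RePo [10]. Rakelly et al. [11] give counterexamples to the sufficiency of some reward-free information objectives. In Theorem 2, the failure occurs at an optimum that reconstructs both rewards and observations perfectly.

**Information bottlenecks.** For the static bottleneck [12], a strong data-processing constant [13, 14] determines when the trivial encoder is optimal [15]. Theorem 2 adapts that idea to a recurrent encoder that must also predict itself. The deterministic bottleneck [16] obtains hard encoders by changing the penalty. In Theorem 1, exactness instead comes from the factorization. The table construction in Proposition 2 is the standard functional representation device [17].

## 7 Conclusion

The KL weights of IFactor determine what its policy can see. A small positive gap identifies the coarsest bisimulation for arbitrary distractors. A large gap can leave the policy with only its reward history.

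Our results concern population losses, finite Markov observations and unrestricted kernels. They do not describe gradient descent on Gaussian networks. The interval in Theorem 1 shrinks exponentially with the refinement depth, and we do not claim that it is optimal. For general environments, we have not determined the minimizers between that interval and the threshold of Theorem 2.

## Appendix A: Theoretical Proofs

We may restrict attention to models of finite loss. We repeatedly use the identity

$$\mathbb E\,\mathrm{KL}(q(\cdot\mid O)\|p)=I(Z;O)+\mathrm{KL}(\Pr(Z\in\cdot)\|p),\qquad Z\sim q(\cdot\mid O).$$

### A.1 Proof of Proposition 1

Conditioning on $F_t$ gives $K_t=J_t+D_t$. The encoders are independent given $(o_t,F_t)$, so

$$
\bar K_t\ge I(n_t;o_t\mid F_t)=I(n_t;o_t,z_t\mid F_t)=M_t+H(o_t\mid z_t,F_t)-U_t.
$$

Together with $\omega_t\ge U_t$, this proves (2). Substituting $H(o_t\mid z_t,F_t)=H(o_t\mid F_t)-J_t$ and summing proves (3). ∎

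### A.2 Proof of Proposition 2

The $z$-encoder appends $(a_{t-1},f_t)$ to its memory. Its prior copies the memory and the action, and predicts $f_t$ by its conditional law in the data. Thus $K_t=H(f_t\mid f_{1:t-1},a_{1:t-1})$ and $\rho_t=0$.

Let $n_t$ be a table with one observation $n_t(v)$ for each value $v$ of $f_t$. The decoder outputs $n_t(f_t)$. Inductively, $(z_{t-1},n_{t-1})$ determines $o_{t-1}$. The prior can therefore draw the entries independently, with

$$n_t(v)\sim P(\cdot\mid o_{t-1},a_{t-1},f_t=v).$$

It uses any law when the conditioning event is impossible. The encoder writes $o_t$ into entry $f_t$ and samples the other entries from the prior. Then $\omega_t=0$ and $\bar K_t=H(o_t\mid f_t,F_t)$. ∎

### A.3 Proof of Theorem 1

The proof has four steps. Step 1 establishes the Fano-type inequality. Step 2 bounds decoding errors by prediction losses. Step 3 combines these bounds, and Step 4 treats equality.

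**Step 1: an information bound with a linear error term.**

**Lemma 1.** *Let $O,Z,N$ be finite random variables, with $Z$ and $N$ independent given $O$. Let $B$ be a function of $O$ whose positive probabilities are at least $p_0$. For any map $g$, put $e=\Pr(g(Z)\ne B)$. Then*

$$I(Z;O)\ \ge\ H(B)-\Big(2+\log\frac1{p_0}\Big)e-I(Z;N)-H(O\mid Z,N).$$

*Proof.* Let $\mathcal E=\{g(Z)\ne B\}$. Evaluating probabilities at the realized values, define

$$i=\log\frac{\Pr(O\mid Z)}{\Pr(O)},\qquad j=\log\frac{\Pr(Z,N)}{\Pr(Z)\Pr(N)}.$$

Conditional independence gives $\Pr(O\mid Z,N)=\exp(i-j)\Pr(O\mid N)$. Hence $i\ge j+\log\Pr(O\mid Z,N)$.

The function $\psi(x)=x+\exp(-x)-1$ is nonnegative. It satisfies $x\ge-1-\psi(x)$, because $\exp(u)\ge2u$ for all real $u$. Also $\mathbb E\exp(-j)\le1$, so $\mathbb E\psi(j)\le I(Z;N)$. It follows that

$$\mathbb E[i;\mathcal E]\ge-e-I(Z;N)-H(O\mid Z,N). \tag{7}$$

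On the complement of $\mathcal E$, use $\log u\ge1-1/u$:

$$\mathbb E[i+\log\Pr(B);\mathcal E^c]\ \ge\ 1-e-\mathbb E\Big[\frac{\Pr(O)}{\Pr(O\mid Z)\Pr(B)};\mathcal E^c\Big].$$

Given $Z=z$, the last expectation sums $\Pr(O=o\mid B=g(z))$ over some observations with $B=g(z)$. It is therefore at most one. Since $\mathbb E[-\log\Pr(B);\mathcal E]\le e\log(1/p_0)$, we obtain

$$\mathbb E[i;\mathcal E^c]\ge H(B)-e\log(1/p_0)-e.$$

Adding (7) proves the lemma. ∎

**Step 2: decoding the classes.**

For $j\le\min(k,T-t)$, let $e^j_t$ be the least error probability in decoding $b^j(o_t)$ from $z_t$. Let $g^j_t$ attain it. A sample from the reward decoder is wrong with probability $\mathbb E[1-p(r_t\mid z_t)]\le\rho_t$, so $e^0_t\le\rho_t$.

Now let $j+1\le\min(k,T-t)$. Given $(o,z,a)$ at time $t$, draw $o'$ from $P$ and $z'$ from the encoder. Define:

- $e(o,z,a)$, the probability that $g^j_{t+1}(z')\ne b^j(o')$;
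- $d(o,z,a)$, the KL divergence of the law of $z'$ from $p(\cdot\mid z,a)$;
- $\hat\mu_{z,a}$, the image of $p(\cdot\mid z,a)$ under $g^j_{t+1}$.

The coupling inequality and Pinsker's inequality give

$$\mathrm{TV}(\mu^j_{o,a},\hat\mu_{z,a})\le e(o,z,a)+\sqrt{d(o,z,a)/2}.$$

To decode $b^{j+1}(o_t)$, first guess the reward using $g^0_t$. Among the classes with that reward, choose one whose transition laws are closest to $\hat\mu_{z_t,a}$ in $\max_a\mathrm{TV}$.

If the reward is right and the class is wrong, the triangle inequality puts the true class at distance at least $\Delta/2$. Some action then satisfies $e(o_t,z_t,a)\ge\Delta/4$ or $d(o_t,z_t,a)\ge\Delta^2/8$.

Every action has probability at least $\pi_0$ given $(o_t,z_t)$. Thus

$$\mathbb E\sum_ae(o_t,z_t,a)\le e^j_{t+1}/\pi_0,\qquad \mathbb E\sum_ad(o_t,z_t,a)\le D_{t+1}/\pi_0.$$

With $\Gamma=4/(\pi_0\Delta)\ge4$, Markov's inequality yields

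$$e^{j+1}_t\le\rho_t+\Gamma e^j_{t+1}+\tfrac12\Gamma^2D_{t+1}.$$

Iterating gives $e^j_t\le\sum_{l=0}^j\Gamma^l\rho_{t+l}+\frac12\sum_{l=1}^j\Gamma^{l+1}D_{t+l}$. Write $e_t,g_t$ for the case $j=\min(k,T-t)$. Summing over $t$,

$$\sum_te_t\le\tfrac43\Gamma^k\rho+\tfrac23\Gamma^{k+1}D\le G(\rho+D). \tag{8}$$

**Step 3: the minimum and its stability.**

Put $S=\rho+D+M+U$. Apply Lemma 1 to $(o_t,z_t,n_t)$ with $B=b_t$, conditionally on $F_t$. Averaging, summing and using (8), we get

$$J\ge H_b-\Lambda G(\rho+D)-M-U\ge H_b-\Lambda GS.$$

By (3) and A2,

$$\mathcal L-\mathcal L^*\ \ge\ \delta(J-H_b)+mS\ \ge\ mS/2. \tag{9}$$

The law of $b_t$ given $F_t$ depends only on $(b_{t-1},a_{t-1})$. Hence Proposition 2 with $f_t=b_t$ gives loss $\beta H_b+\bar\beta(H_o-H_b)=\mathcal L^*$, and this is the minimum.

The first bound in (5) follows from (8) and (9). The second follows from the first inequality in (9), because $K=J+D$ and $\delta D\le mS$.

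**Step 4: the minimizers.**

At a minimizer, (9) gives $S=0$ and $J\le H_b$. By (8), $b_t=g_t(z_t)$ almost surely, which is property 1.

Consequently $J_t=H(b_t\mid F_t)+I(z_t;o_t\mid b_t,F_t)$, and the last term must vanish for every $t$. The encoder is thus the law of $z_t$ given $(b_t,F_t)$. Since $D_t=0$, the law of $z_t$ given $F_t$ is its prior. This proves property 2.

Any triple $(o_t,z_t,a_t)$ reachable under some policy has positive probability in the data. Since $D=\rho=0$, every policy on $z$-histories induces the same law of $(z,a,r)$ in the model as in the environment. By backward induction, the environment's optimal action values at time $t$ depend only on $b_t$. Some policy using $g_t(z_t)$ is therefore optimal among all policies, which proves property 3. ∎

### A.4 Proof of Proposition 3

Even if the prior of $n_t$ sees $z_t$, we have $\bar K_t\ge I(n_t;o_t\mid z_t,F_t)$. The argument of A.1 then gives $\mathcal L\ge\bar\beta H_o+\delta J$. Every model that determines all $b_t$ therefore has loss at least $\mathcal L^*=\bar\beta H_o+\delta H_b$.

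This value is attained by taking $z_t=o_t$ and constant $n_t$ for $t<T$, with $z_T=r_T$ and $n_T=c_T$. Modify this model by flipping the cue stored in $z_1$ with probability $s$. Write $h_2$ for binary entropy. Then $K_1$ falls by $h_2(s)$.

If $\bar\beta=1$, let the decoder predict $c_1$ from $z_1$. Otherwise set $n_1=c_1$ and let its prior make that prediction. Either choice adds $\bar\beta h_2(s)$. After refitting the prior of $r_2$, the total change in loss is

$$-\delta h_2(s)+\beta\big[h_2(\alpha+s-2\alpha s)-h_2(\alpha)\big]=-\delta s\log(1/s)+O(s).$$

This is negative for small $s>0$. ∎

### A.5 Proof of Proposition 4

For the first claim, take Proposition 2 with $f_t=b_t$, and place $z_t$ and $n_t$ in the controllable blocks.

For the second, set $s^{ar}_t=a_{t-1}$, which costs nothing. Let $s^{\bar ar}_t$ be a table with one class for each action, from which $b_t$ is read at entry $s^{ar}_t$. Its prior draws entry $a$ independently from the law of $b_t$ given $(b_{t-1},a)$. This does not use the action actually taken.

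The encoder reads $a_{t-1}$ from $o_t$, writes $b_t$ into that entry, and samples the others from the prior. Then $K_t=H(b_t\mid F_t)$. Constructing $n_t$ as in A.2 gives loss $\mathcal L^*$. ∎

### A.6 Proof of Theorem 2

Write $z=z_{0:T}$, $o=o_{1:T}$ and $y=(r_{1:T},a_{1:T})$. Put

$$H_r=\sum_tH(r_t\mid r_{1:t-1},a_{1:t-1}),\qquad X_t=I(z_t;o_t\mid r_t,F_t).$$

**Step 1: the cost of encoding rewards.** Since the policy is reward-driven,

$$Q(z,y)=p(z_0)\prod_tp(z_t\mid z_{t-1},a_{t-1})\,p(r_t\mid z_t)\,\pi(a_t\mid r_{1:t},a_{1:t-1})$$

is a probability law. Also $\Pr(z\mid o,y)=p(z_0)\prod_tq(z_t\mid o_t,z_{t-1},a_{t-1})$. Expanding logarithms gives

$$K+\rho=H_r+I(z;o\mid y)+\mathrm{KL}\big(\Pr(z,y)\|Q\big)\ge H_r+I(z;o\mid y).$$

**Step 2: information that the rewards do not reveal.** Let $C_t=(o_{1:t-1},z_{0:t-1},a_{1:t-1},r_t)$. The chain rule gives

$$I(z;o\mid y)=\sum_tI(z_t;o\mid z_{0:t-1},y)\ge\sum_tI(z_t;o_t\mid C_t,Y_t).$$

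Given $C_t$, the variables $z_t,o_t,Y_t$ form a Markov chain. Conditioning additionally on past latents does not change the law of $(o_t,Y_t)$ in Definition 2. Moreover $I(z_t;o_t\mid C_t)=X_t$, since the $z$-encoder does not see $n$. Therefore

$$I(z_t;o_t\mid C_t,Y_t)=X_t-I(z_t;Y_t\mid C_t)\ge(1-\eta)X_t.$$

**Step 3: comparing losses.** Since $\beta\le1$, Steps 1 and 2 give

$$\beta K+\rho\ge\beta H_r+\beta(1-\eta)X.$$

By (2),

$$\omega+\bar\beta\bar K\ge\bar\beta\sum_tH(o_t\mid z_t,r_t,F_t)=\bar\beta\sum_tH(o_t\mid r_t,F_t)-\bar\beta X.$$

Adding these inequalities proves (6).

**Step 4: positive kernels.** Let $\kappa=\min_a\sum_{o'}\min_oP(o'\mid o,a)>0$. For each action, the transition is a mixture with weight $\kappa$ on a law that ignores $o_t$. Under the conditioning of Definition 2, the same holds for the channel from $o_t$ to $Y_t$. Convexity of mutual information in the channel, together with data processing, gives $\eta\le1-\kappa$.

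If $\delta>\beta\eta$, every minimizer has $X=0$. Every observation is possible given $F_t$, so all observations with the same reward have the same encoder output law. ∎

### A.7 Proof of Theorem 3

Write $\lambda=\lambda_1$, $\ell=\log2$ and $h=H(r_1)$. Set $\eta_t=\eta$ for $t<T$ and $\eta_T=0$. With $C_t=(z_{t-1},a_{t-1},r_t)$, define

$$u_t=I(z_t;c_t\mid C_t),\qquad x_t=I(n_t;c_t\mid C_t),\qquad w_t=I(z_t;c_t),\qquad w_0=0.$$

The cue is independent of $(F_t,r_t)$, so $0\le w_t\le u_t\le\ell$. Put $\sigma_t=H(r_t\mid z_t,z_{t-1},a_{t-1})$. The erasure structure gives

$$v_t:=I(z_t;r_t\mid z_{t-1},a_{t-1})=h-\eta w_{t-1}-\sigma_t.$$

**Step 1: bounding each term.** We have

$$K_t\ge v_t+u_t,\qquad \bar K_t\ge x_t,\qquad \rho_t\ge\sigma_t,\qquad \omega_t\ge(\ell-u_t-x_t)^+.$$

The first bound is $K_t\ge I(z_t;o_t\mid z_{t-1},a_{t-1})$. The second uses $\bar K_t\ge I(n_t;c_t\mid F_t,r_t)\ge x_t$. For the last, the encoders are independent given $(c_t,C_t)$, so $I(z_t,n_t;c_t\mid C_t)\le u_t+x_t$.

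By the rational root test, $99/100$ is not a root of any nonzero polynomial with coefficients in $\{0,\pm1,\pm2\}$. Hence $R_t$ determines $r_{t:T}$. Rewards after $r_{t+1}$ are independent of all other variables in the $t$-th term of $\mathcal I_R$. Given $a_t$, the reward $r_{t+1}$ reveals $c_t$ through an independent erasure. Thus

$$I(z_t;R_t\mid z_{t-1},a_{t-1},a_t)=v_t+\eta_tu_t,\qquad I(n_t;R_t\mid z_{t-1},a_{t-1},a_t)\ge\eta_tx_t.$$

Combine these bounds. The coefficient of $\sigma_t$ is $1-\beta+\lambda\ge0$, so that term may be dropped. Also,

$$(\bar\beta+\lambda\eta_t)x_t+(\ell-u_t-x_t)^+\ge\min(1,\bar\beta+\lambda\eta_t)(\ell-u_t).$$

We obtain

$$
\begin{aligned}
\mathcal L-\lambda\mathcal I_R\ge T(\beta-\lambda)h+\sum_t\Big[&\beta(1-\eta_t)\,w_t+(\beta-\lambda\eta_t)(u_t-w_t)\\
&+\min(1,\bar\beta+\lambda\eta_t)(\ell-u_t)\Big].
\end{aligned} \tag{10}
$$

The amounts $w_t$, $u_t-w_t$ and $\ell-u_t$ are nonnegative and sum to $\ell$. Each bracket is therefore at least $\ell$ times its least coefficient. Separately, $\mathcal I_A\le(T-1)\ell$.

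**Step 2: attaining the bounds.** Let $\xi_0,\xi_1,\ldots$ be private fair bits, drawn identically by the encoder and the prior. Set $z_t=(r_t,a_{t-1},\xi_t,\zeta_t)$, and keep the uncontrollable blocks constant. At each time, choose one row:

| Storage of the cue | $\zeta_t$ | $n_t$ | Bracket divided by $\ell$ |
|---|---|---|---|
| Open | $c_t$ | constant | $\beta(1-\eta_t)$ |
| Encrypted | $c_t\oplus\xi_{t-1}$ | $\xi_{t-1}$ | $\beta-\lambda\eta_t$ |
| In the irrelevant block | constant | $c_t$ | $\bar\beta+\lambda\eta_t$ |

Take the priors and decoders to be the true conditional laws. The third row is needed only when $\bar\beta+\lambda\eta_t\le1$, because $\beta(1-\eta_t)\le1$. With that restriction, all inequalities leading to (10) are equalities, so the least coefficient is attained at every time. Copying the action also gives $\mathcal I_A=(T-1)\ell$.

**Step 3: the minimizers.** Every minimizer must put all of the mass $\ell$ on the least coefficients in (10).

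Fix $t<T$. The first coefficient is the unique least one when $\lambda<\beta$ and $\eta(\beta+\lambda)>\delta$. Then $w_t=\ell$, so $z_t$ determines $c_t$.

If $\lambda>\beta$ or $\eta(\beta+\lambda)<\delta$, another coefficient is strictly smaller. Then $w_t=0$, so $z_t$ is independent of $c_t$. When $\eta<\delta/(2\beta)$, one of these two conditions holds for every $\lambda\ge0$. ∎
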